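\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Mh}{{\widehat{M}}}
\newcommand{\pEA}{\mathsf{pEA}}
\newcommand{\pNA}{\mathsf{pNA}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the postselected capacity theorem\\ for quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In postselected communication the receiver may decline to decode, and errors are counted only when he does decode. Ji, Regula, and Wilde showed that, with entanglement or nonsignalling assistance, the classical capacity of a finite-dimensional quantum channel in this setting is its projective mutual information, that the quantum capacity is half as large, and that the strong converse holds. We give a short, self-contained proof. We fix the decoder to be a Bell test. A separating hyperplane is then itself a pair of channel inputs, and one purification turns this pair into an optimal code, for classical and quantum messages alike. The proof needs no teleportation analysis, super-dense coding, or hypothesis testing. It also sharpens the known one-shot bounds to exact formulas for every error tolerance in $(0,1)$.
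\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Shared entanglement gives the capacity of a quantum channel a single-letter formula~\cite{BSST} resembling Shannon's~\cite{Shannon}, and nonsignalling correlations do not increase it~\cite{LM}. Building on postselected hypothesis testing~\cite{RLW}, Ji, Regula, and Wilde~\cite{JRW} asked what happens when the receiver may also give an inconclusive answer, with the error probability conditioned on a conclusive one. For postselected entanglement-assisted (pEA) and nonsignalling-assisted (pNA) communication over any finite-dimensional channel $\N$, they proved that
\begin{equation}
\label{eq:main}
C_\pEA(\N)=C_\pNA(\N)=2Q_\pEA(\N)=2Q_\pNA(\N)=I_\Omega(\N),
\end{equation}
together with the strong converse. Here $C$ and $Q$ are the classical and quantum capacities, and $I_\Omega$ is the projective mutual information.

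Theirs is the only earlier proof that we know of. Its achievability part has four stages. A teleportation-based code is analysed in terms of an auxiliary quantity $\Delta(\N)$, which is a max-relative entropy optimised over pairs of encoding channels. The semidefinite program for $I_\Omega$ is dualised. The dual is shown to equal $\Delta$, by transposing channels and purifying. Finally, super-dense coding handles classical messages. There are two converses, and the classical one rests on the formula for postselected hypothesis testing and on its data-processing inequality.

Here we give a shorter route. Let Bob's decoder be fixed: he tests whether the channel output is maximally entangled with a register $F$ of his, and if so he outputs a second register that he has held from the start. Pulled back through the channel, this test is a Choi operator. The dual variables for $I_\Omega$ therefore need no translation into a strategy, because they already are two \emph{input states} $\rho$ and $\tau$ with the same marginal on $F$. We then write down the state that the encoder should produce,
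\[
\omega\;\propto\;\Pi\otimes\rho+(\1-\Pi)\otimes\tau,
\]
where $\Pi$ is the projection that checks Bob's output against the message. The equality of marginals is exactly what guarantees that an encoder producing $\omega$ exists. This replaces all of the stages above except a separation argument. The type of message enters only through $\Pi$, and the same $\Pi$ gives one converse for both types. Theorem~\ref{thm:oneshot} below is exact at every blocklength, and Eq.~\eqref{eq:main} follows from it at once.

Several ingredients have precedents. Lemma~\ref{lem:order}, the duality behind Lemma~\ref{lem:pair}, and the tensoring of primal and dual solutions are from Ref.~\cite{JRW}; we prove the forms that we need. Our converse is the quantum converse of that paper with a general projection $\Pi$, and is in the spirit of Ref.~\cite{Regula}. The two-block form of $\omega$ is that of symmetrised nonsignalling codes~\cite{Matthews,LM}, and Appendix~C of Ref.~\cite{JRW} builds a pNA protocol from the dual variables. Obtaining an operation from the uniqueness of purifications is standard~\cite{ESW,Dupuis}, as is reading such dual programs as singlet fractions~\cite{KRS,GHNW}. Ji, Lloyd, and Wilde~\cite{JLW} obtained exact one-shot formulas of the same shape for a different task, retrocausal communication, using a teleportation-based strategy and a different information measure. Our contribution is the direct passage from the separating hyperplane to an entanglement-assisted code, and the exact pEA and pNA formulas that result.

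Sections~\ref{sec:notation} and~\ref{sec:setting} fix the notation and the setting. Section~\ref{sec:oneshot} contains the code and the converse, Sec.~\ref{sec:asymptotic} takes the limit, and Sec.~\ref{sec:conclusion} concludes.

\section{Notation}
\label{sec:notation}

All systems are finite-dimensional, logarithms are binary, and identity maps are suppressed. We write $d_A$ for the dimension of $A$, $\pi_A=\1_A/d_A$ for the maximally mixed state, and $\Phi=|\Phi\rangle\langle\Phi|$ for the standard maximally entangled state. A subchannel is a completely positive (CP), trace-nonincreasing map. The Choi operator of a linear map $\mathcal L_{A\to B}$ is $\mathcal L[\Phi_{RA}]$. We write $\mathcal L\le\mathcal L'$ when $\mathcal L'-\mathcal L$ is CP. For $S_B\ge0$, the replacement map is $\R^S[X]:=\Tr[X]\,S$.

We use three textbook facts.
\begin{itemize}
\item \emph{Choi's theorem}~\cite[Ch.~2]{Watrous}. A linear map is determined by its Choi operator, and is CP if and only if that operator is positive semidefinite.
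\item \emph{Uniqueness of purifications}~\cite[Ch.~2]{Watrous}. If $\phi_{XY}$ is a pure state and $\omega_{XZ}$ is a state with $\omega_X=\phi_X$, then $\omega=\mathcal E[\phi]$ for some channel $\mathcal E_{Y\to Z}$.
\item \emph{Separation}~\cite[Sec.~11]{Rockafellar}. If an affine subspace of a finite-dimensional real vector space misses a nonempty open convex cone, then some nonzero linear functional is nonnegative on the cone and nonpositive on the subspace.
\end{itemize}

For states $\alpha$ and $\beta$, let $D_{\max}(\alpha\|\beta):=\log\inf\{\lambda:\alpha\le\lambda\beta\}$, where $\inf\emptyset=\infty$. The Hilbert projective metric is $D_\Omega(\alpha\|\beta):=D_{\max}(\alpha\|\beta)+D_{\max}(\beta\|\alpha)$. The \emph{projective mutual information} of a channel $\N_{A\to B}$ is
\begin{equation}
\label{eq:I}
I_\Omega(\N):=\sup_{\rho_{RA}}\,\inf_{\sigma_B}\,D_\Omega\big(\N[\rho_{RA}]\,\big\|\,\rho_R\otimes\sigma_B\big),
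\end{equation}
where $R$ is arbitrary and $\rho,\sigma$ are states. Throughout, $\Omega:=2^{I_\Omega(\N)}\in[1,\infty]$.

\begin{lemma}[Order form of $I_\Omega$]
\label{lem:order}
The number $\Omega$ is the infimum of those $\xi$ for which there is $S_B\ge0$ with
\begin{equation}
\label{eq:order}
\N\le\R^S\le\xi\N .
\end{equation}
\end{lemma}

\begin{proof}
By definition, $2^{D_\Omega(\alpha\|\beta)}$ is the infimum of the $\xi$ such that $\alpha\le\lambda\beta\le\xi\alpha$ for some $\lambda>0$. Put $S=\lambda\sigma$. The inner infimum in Eq.~\eqref{eq:I} is then the infimum of $\log\xi$ subject to $\N[\rho]\le\R^S[\rho]\le\xi\N[\rho]$ for some $S\ge0$. Equation~\eqref{eq:order} implies this condition for every $\rho$, and by Choi's theorem is equivalent to it for $\rho=\Phi$.
\end{proof}

\section{Postselected communication}
\label{sec:setting}

This section recalls the setting of Ref.~\cite{JRW}.

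\subsection{General framework}

A protocol $\Theta$ turns a channel $\N_{A\to B}$ into a subchannel $\N'=\Theta\{\N\}$ from Alice's message $M$ to Bob's estimate $\Mh$, both of dimension $d$. The trace of the output is the probability that Bob is conclusive. The conditional error is
\begin{equation}
\label{eq:error}
P_{\rm err}:=1-\inf_\psi\frac{\Tr[\psi\,\N'[\psi]]}{\Tr[\N'[\psi]]}.
\end{equation}
For classical messages, $\psi$ ranges over the basis states $|m\rangle\langle m|$. For quantum messages, it ranges over the pure states of $M$ and an arbitrary reference. The denominators must be positive. A protocol defined only on classical inputs is extended to all inputs by first measuring $M$.

\begin{definition}[Capacities]
A $(d,\eps)$ protocol is one with message dimension $d$ and $P_{\rm err}\le\eps$. For a class $\T$ of protocols, $C^\eps_\T(\N)$ is the supremum of $\log d$ over the classical $(d,\eps)$ protocols in $\T$. The capacity and the strong converse capacity are
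\[
C_\T(\N):=\inf_{\eps\in(0,1)}\liminf_{n\to\infty}\frac{C^\eps_\T(\N^{\otimes n})}{n},
\qquad
\widetilde C_\T(\N):=\sup_{\eps\in(0,1)}\limsup_{n\to\infty}\frac{C^\eps_\T(\N^{\otimes n})}{n}.
\]
Quantum protocols define $Q^\eps_\T$, $Q_\T$, and $\widetilde Q_\T$ in the same way.
\end{definition}

To treat both types of message together, take $d_R=d$ and define a projection $\Pi_{R\Mh}$, a number $K$, and an ideal channel $\mathcal I_{M\to\Mh}$ as follows.
\begin{center}
\begin{tabular}{lccc}
message & $\Pi$ & $K$ & $\mathcal I$\\ \hline
classical & $\sum_m|mm\rangle\langle mm|$ & $d$ & complete dephasing\\
quantum & $\Phi$ & $d^2$ & identity
\end{tabular}
\end{center}
In both cases $\mathcal I[\psi]=\psi$ for every $\psi$ in Eq.~\eqref{eq:error}, and
\begin{equation}
\label{eq:Pi}
\mathcal I[\Phi_{RM}]=\frac{K}{d^2}\,\Pi,
\qquad
\Tr[\Pi\,(\pi_R\otimes S_\Mh)]=\frac{\Tr[S]}{K}\quad\text{for all }S.
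\end{equation}

\subsection{Entanglement and nonsignalling assistance}

\begin{definition}[pEA protocols]
A pEA protocol consists of a shared state $\gamma_{A'B'}$, an encoding channel $\mathcal E_{MA'\to A}$, and a decoding subchannel $\mathcal D_{BB'\to\Mh}$. It gives $\N'[\rho_M]=(\mathcal D\circ\N\circ\mathcal E)[\rho_M\otimes\gamma]$.
\end{definition}

A superchannel has the form $\mathcal L_{A\to B}\mapsto\mathcal G\circ\mathcal L\circ\mathcal F$, with channels $\mathcal F_{M\to AE}$ and $\mathcal G_{BE\to\Mh X}$~\cite{CDP}. Here $E$ is a memory and $X$ is Bob's flag. It is nonsignalling from Alice to Bob if, for every state $\sigma_B$, the output
\begin{equation}
\label{eq:NS}
\mathcal G\big[\sigma_B\otimes\Tr_A\mathcal F[\rho_M]\big]
\end{equation}
does not depend on the state $\rho_M$.

\begin{definition}[pNA protocols]
A pNA protocol is a nonsignalling superchannel followed by a subchannel from $\Mh X$ to $\Mh$.
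\end{definition}

Every pEA protocol is pNA: take $E=B'$ and complete $\mathcal D$ to a channel that flags the inconclusive outcome. A pNA protocol $\Theta$ is linear and sends CP maps to CP maps, so it preserves the order $\le$. Also, expression~\eqref{eq:NS} is just $(\mathcal G\circ\R^\sigma\circ\mathcal F)[\rho_M]$, so $\Theta$ sends replacement maps to replacement maps (cf.\ Ref.~\cite{TWH}). The converse uses only these two properties.

\section{One-shot pEA \& pNA capacities}
\label{sec:oneshot}

We first turn a pair of inputs into a code, then find the best pair, and then prove the matching converse.

\subsection{Bell-test coding}

Let $F$ be a system of dimension $d_B$.

\begin{definition}[$\xi$-pairs]
Let $1\le\xi<\infty$. For states $\rho_{AF}$ and $\tau_{AF}$, let
\[
p:=\Tr\big[\Phi_{BF}\,\N[\rho]\big],\qquad q:=\Tr\big[\Phi_{BF}\,\N[\tau]\big]
\]
be the probabilities of passing the Bell test after the channel. We call $(\rho,\tau)$ a \emph{$\xi$-pair} for $\N$ if $\rho_F=\tau_F$, $p>0$, and $p\ge\xi q$.
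\end{definition}

Given such a pair, consider the state
\begin{equation}
\label{eq:omega}
\omega_{R\Mh AF}:=\frac{1}{d^2}\Big(\Pi_{R\Mh}\otimes\rho_{AF}+(\1-\Pi)_{R\Mh}\otimes\tau_{AF}\Big).
\end{equation}
Since $\rho_F=\tau_F$, tracing out $A$ leaves $\pi_R\otimes\pi_\Mh\otimes\rho_F$.

\begin{protocol}[Bell-test coding]
\label{prot:bell}\leavevmode
\begin{enumerate}
\item \emph{Shared entanglement.} The parties share a purification $\gamma_{A'\Mh F}$ of $\pi_\Mh\otimes\rho_F$. Bob holds $B'=\Mh F$.
\item \emph{Encoding.} Alice applies a channel $\mathcal E_{MA'\to A}$ with $\mathcal E[\Phi_{RM}\otimes\gamma]=\omega$. One exists because $\Phi_{RM}\otimes\gamma$ is pure and has the same marginal on $R\Mh F$ as $\omega$.
\item \emph{Decoding.} Bob applies $\mathcal D[\,\cdot\,]=\langle\Phi|_{BF}\,(\cdot)\,|\Phi\rangle_{BF}$. That is, he outputs $\Mh$ if $BF$ passes the Bell test, and is inconclusive otherwise.
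\end{enumerate}
\end{protocol}

\begin{proposition}[Achievability from a pair]
\label{prop:code}
If $\N$ has a $\xi$-pair, then for every $d$ and either type of message, Protocol~\ref{prot:bell} is a pEA protocol with
\[
P_{\rm err}\le\frac{K-1}{\xi+K-1}.
\]
\end{proposition}

\begin{proof}
The Choi operator of $\N'$ is $(\mathcal D\circ\N)[\omega]=\big(p\,\Pi+q(\1-\Pi)\big)/d^2$. By Eq.~\eqref{eq:Pi}, this means
\[
\N'=\frac pK\,\mathcal I+q\Big(\R^{\pi}-\frac1K\,\mathcal I\Big),
\]
where the map in brackets is CP because its Choi operator is $(\1-\Pi)/d^2$. Hence every $\psi$ in Eq.~\eqref{eq:error} satisfies
\[
\Tr[\psi\,\N'[\psi]]\ge\frac pK,\qquad \Tr[\N'[\psi]]=\frac{p+(K-1)q}{K}>0.
\]
Since $q\le p/\xi$, the ratio is at least $\xi/(\xi+K-1)$.
\end{proof}

\subsection{Optimal inputs}

\begin{lemma}[Existence of pairs]
\label{lem:pair}
If $\N[\pi_A]$ is positive definite, then $\N$ has a $\xi$-pair for every finite $\xi$ with $1\le\xi\le\Omega$.
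\end{lemma}

\begin{proof}
Let $W_{AF}:=\N^\dagger[\Phi_{BF}]$, so that $p=\Tr[W\rho]$ and $q=\Tr[W\tau]$. This is the Choi operator of the adjoint map $\N^\dagger$. The Choi operator of $(\R^S)^\dagger$ is $\1_A\otimes T_F$, with $T=S^\top/d_B$. Taking adjoints preserves complete positivity, so Eq.~\eqref{eq:order} is equivalent to $W\le\1\otimes T\le\xi W$.

Consider the affine space of pairs of Hermitian operators
\[
\big\{(\1\otimes T-W,\ \xi W-\1\otimes T)\ :\ T_F\text{ Hermitian}\big\}.
\]
It contains no pair of positive definite operators. Otherwise $T>0$ and $\xi$ could be lowered slightly, so that $\Omega<\xi$ by Lemma~\ref{lem:order}. Separating it from the cone of positive definite pairs gives operators $\rho,\tau\ge0$, not both zero, such that for all Hermitian $T$,
\[
0\ge\Tr[\rho(\1\otimes T-W)]+\Tr[\tau(\xi W-\1\otimes T)]=\Tr[T(\rho_F-\tau_F)]-p+\xi q .
\]
Thus $\rho_F=\tau_F$ and $p\ge\xi q$. In particular, $\rho$ and $\tau$ have the same nonzero trace, and we normalise them to states. If $p>0$, we are done. If $p=0$, then $q=0$, and we replace $\rho$ by $\pi_A\otimes\tau_F$. The new value of $p$ is $\Tr[\N[\pi_A]\,\tau_F^\top]/d_B>0$.
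\end{proof}

\subsection{Exact classical and quantum capacities}

\begin{theorem}[One-shot pEA \& pNA capacities]
\label{thm:oneshot}
Let $\N$ be a finite-dimensional quantum channel, let $n\ge1$ and $\eps\in(0,1)$, and put
\[
x_n:=1+\frac{\eps}{1-\eps}\,2^{nI_\Omega(\N)}.
\]
For $\T\in\{\pEA,\pNA\}$, a $(d,\eps)$ protocol in $\T$ over $\N^{\otimes n}$ exists if and only if $K\le x_n$, where $K=d$ for classical and $K=d^2$ for quantum messages. Consequently,
\begin{equation}
\label{eq:oneshot}
C^\eps_\T(\N^{\otimes n})=\log\lfloor x_n\rfloor,
\qquad
Q^\eps_\T(\N^{\otimes n})=\log\lfloor\sqrt{x_n}\rfloor,
\end{equation}
both being infinite when $I_\Omega(\N)=\infty$.
\end{theorem}

\begin{proof}
Since $\pEA\subseteq\pNA$, it suffices to prove achievability for pEA and the converse for pNA.

\emph{Achievability.} Suppose that $K\le x_n$. Choose a finite $\xi\in[1,\Omega]$ with $(1-\eps)(K-1)\le\eps\xi^n$: take $\xi=\Omega$ if $\Omega$ is finite, and $\xi$ large otherwise. We may restrict $B$ to the support of $\N[\pi_A]$, which contains every output. This does not lower $\Omega$, because a solution of Eq.~\eqref{eq:order} for the restricted channel is also one for $\N$. Lemma~\ref{lem:pair} now gives a $\xi$-pair $(\rho,\tau)$. The states $\rho^{\otimes n}$ and $\tau^{\otimes n}$ pass the Bell test with probabilities $p^n$ and $q^n$, so they form a $\xi^n$-pair for $\N^{\otimes n}$. By Proposition~\ref{prop:code}, $P_{\rm err}\le(K-1)/(\xi^n+K-1)\le\eps$.

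\emph{Converse.} We may assume that $\Omega<\infty$. Let $\Theta$ be a pNA $(d,\eps)$ protocol over $\N^{\otimes n}$. Let $J$ be the Choi operator of $\Theta\{\N^{\otimes n}\}$, and let $t:=\Tr[J]>0$. Then
\[
\Tr[\Pi J]\ge(1-\eps)\,t .
\]
For quantum messages this is the error condition at $\psi=\Phi$. For classical messages, clear the denominator in the error condition and average over $m$.

Take any $\xi$ and $S$ satisfying Eq.~\eqref{eq:order}. Tensor products of CP maps are CP, so $\N^{\otimes n}\le\R^{S^{\otimes n}}\le\xi^n\N^{\otimes n}$. Applying $\Theta$ and passing to Choi operators gives
\[
J\le\pi_R\otimes S'\le\xi^nJ
\]
for some $S'_\Mh\ge0$. Put $s:=\Tr[S']$. Test the left inequality on $\Pi$ and the right one on $\1-\Pi$. By Eq.~\eqref{eq:Pi},
\[
(1-\eps)\,t\le\frac sK,\qquad \frac{(K-1)\,s}{K}\le\xi^n\eps\,t .
\]
Hence $(1-\eps)(K-1)\le\eps\xi^n$. Taking the infimum over $\xi$ gives $K\le x_n$ by Lemma~\ref{lem:order}.
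\end{proof}

\begin{remark}[The earlier one-shot bounds]
With $k=\lceil\sqrt{x_1}-1\rceil$, Theorems~1 and~2 of Ref.~\cite{JRW} state that
\[
\log k\le Q^\eps_\T(\N)\le\log\lfloor\sqrt{x_1}\rfloor,
\qquad
\log k^2\le C^\eps_\T(\N)\le\log\lfloor x_1\rfloor .
\]
Both follow from Eq.~\eqref{eq:oneshot}, which shows that the upper bounds are always attained. The quantum gap closes because Lemma~\ref{lem:pair} includes the endpoint $\xi=\Omega$ when it is finite. The classical gap closes because we do not pass through super-dense coding, which yields only square alphabet sizes.
\end{remark}

\begin{remark}[Relation to teleportation-based coding]
For $\Pi=\Phi$, the two terms of Eq.~\eqref{eq:omega} correspond to the success and failure of probabilistic teleportation, so Protocol~\ref{prot:bell} is a close relative of Protocol~1 of Ref.~\cite{JRW}. There, the shared state is fixed, and two encoding channels and Bob's test are optimised. That optimisation defines $\Delta(\N)$, which must then be identified with $I_\Omega(\N)$. Here the test is fixed and the shared state adapts to the channel, so no intermediate quantity arises.
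\end{remark}

\section{Asymptotic pEA \& pNA capacities}
\label{sec:asymptotic}

Since Theorem~\ref{thm:oneshot} already covers every blocklength, only the rounding remains to be removed.

\begin{theorem}[Asymptotic pEA \& pNA capacities]
\label{thm:asymptotic}
For every finite-dimensional quantum channel $\N$ and $\T\in\{\pEA,\pNA\}$,
\[
C_\T(\N)=\widetilde C_\T(\N)=2Q_\T(\N)=2\widetilde Q_\T(\N)=I_\Omega(\N).
\]
\end{theorem}

\begin{proof}
If $I_\Omega(\N)=\infty$, all of these quantities are infinite by Theorem~\ref{thm:oneshot}. Otherwise, $\Omega\ge1$ gives $\eps\,\Omega^n\le(1-\eps)x_n\le\Omega^n$, and $x_n\ge1$ gives $x_n/4\le\lfloor\sqrt{x_n}\rfloor^2\le\lfloor x_n\rfloor\le x_n$. By Eq.~\eqref{eq:oneshot},
\[
nI_\Omega(\N)+\log\frac{\eps}{4(1-\eps)}
\le2Q^\eps_\T(\N^{\otimes n})
\le C^\eps_\T(\N^{\otimes n})
\le nI_\Omega(\N)+\log\frac1{1-\eps}.
\]
After division by $n$, both ends tend to $I_\Omega(\N)$ for every $\eps\in(0,1)$.
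\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have proved the postselected capacity theorem of Ref.~\cite{JRW}, with its strong converse and with exact one-shot formulas, from Choi's theorem, one separating hyperplane, and one purification. The argument rests on an alternative: a channel either satisfies $\N\le\R^S\le\xi\N$ for some $S$, which limits every pNA code, or has a $\xi$-pair on its output support, which yields a pEA code.

Protocol~\ref{prot:bell} uses shared entanglement even for classical messages, and we make no claim about how often Bob is conclusive. The randomness-assisted and unassisted capacities, and the tradeoff between conditional error and conclusive probability, were raised as questions in Ref.~\cite{JRW} and are not addressed here.

\end{document}
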